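\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper,margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\cb}{\bar c}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\En}{\mathcal E_n}
\newcommand{\Sz}{\mathrm{Sz}_n}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pA}{\varphi_{AKP}}
\newcommand{\pR}{\varphi_{Rob}}
\begin{document}

\title{\textbf{The Size Cost of Model Selection in Subvector Testing with Conditional Heteroskedasticity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guggenberger, Kleibergen, and Mavroeidis (2024), GKM24 from now on, test a subvector in linear instrumental variables regression by switching between a test that needs a Kronecker product covariance and a fully robust test. Their size proof requires nested critical regions. We study how far this construction extends, for a scalar parameter of interest and i.i.d.\ data with bounded sixteenth moments. Nesting cannot be dropped: with their distance-based rule and an efficient robust test in an overidentified model, asymptotic size exceeds nominal size for every admissible threshold sequence. The main result covers all selection rules that see the outcome only through its reduced-form residuals and keep the Kronecker test at least half of the time under homoskedasticity. If the robust test equals the efficient two-sided test except with probability $o(n^{-1/3})$, and the model is overidentified, every such rule has excess size of order at least $n^{-1/3}$. For the one-sided test the bound is $n^{-1/4}$. A random threshold attains both rates, uniformly in identification strength, under conditions on the robust test that we verify in an example. For the GKM24 test itself, the distance-based rule with the recommended threshold has excess size of order at least $1/\ln\ln n$.
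\end{abstract}

\section{Introduction}

Inference on one coefficient of a linear instrumental variables (IV from now on) regression is difficult when the other coefficients may be weakly identified. Several tests have been developed under conditional homoskedasticity (see, for example, Guggenberger, Kleibergen, Mavroeidis, and Chen (2012), Guggenberger, Kleibergen, and Mavroeidis (2019), Kleibergen (2021), and Hoekstra and Windmeijer (2026)). The two-step tests of Andrews (2017) allow for general heteroskedasticity. GKM24 join these approaches. They extend the subvector Anderson--Rubin (AR from now on) test to covariance matrices that are approximately a Kronecker product (KP from now on), and call the result the AKP test. They use it when the estimated distance from KP structure, scaled by $n^{1/2}$, is below a threshold $c_n\to\infty$. Otherwise they use the AR/AR test of Andrews (2017).

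Their proof of size control rests on a nesting condition, Assumption RP: near KP structure, the robust test may reject only when the AKP test does. In overidentified models this excludes robust tests that are efficient under strong identification. GKM24 close by proposing that the construction be applied to other pairs of tests, including the efficient AR/QLR1 test of Andrews (2017). One might expect nesting to be dispensable, because both tests are asymptotically valid wherever the outcome of the selection is in doubt.

This paper shows that it is not, and determines the cost of giving it up. First, with an efficient robust test and the distance-based rule of GKM24, the combined test has incorrect asymptotic size for every admissible $c_n$. With one overidentifying restriction, a nominal 5\% test has asymptotic size above 6.2\%. More generally, under a regularity condition, two non-conservative tests can be combined by this rule only if they are asymptotically the same test.

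Second, and as the main contribution, we give a lower bound for every selection rule that uses the outcome only through its reduced-form residuals and does not usually discard the AKP test under homoskedasticity. The rule may be randomized and may use the instruments and regressors in any way. The excess size is at least of order $n^{-1/3}$ with an efficient two-sided robust test in an overidentified model, and $n^{-1/4}$ with a one-sided one. Both exponents are sharp. They are attained, for a simple efficient robust test and uniformly in identification strength, when $c_n$ is multiplied by an independent random number between 1 and 2. The same device gives correct asymptotic size for arbitrary pairs of tests that are valid on their respective parameter spaces.

Third, we consider the GKM24 test itself, with the distance-based rule. Apart from any size error of the AR/AR test, its excess size has exact order $c_n/n^{1/2}$, provided $c_n$ grows faster than $(\ln n)^2$. Nesting therefore permits a rate close to $n^{-1/2}$, but the recommended threshold gives $1/\ln\ln n$.

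Pretest distortions have a long history (see, for example, Leeb and P\"otscher (2005) and Guggenberger (2010)). In those papers the restricted procedure is invalid, to first order, where it is selected. Here it is valid, and the distortion arises because skewness correlates the selection statistic with the test statistics. The role of such correlation is known. De Chaisemartin and D'Haultf\oe uille (2024) show that it is harmless after passing a symmetric pretest whose null is true, Sarfati and Vilfort (2026) adjust the estimator to remove it, and Hoshino and Nakano (2026) exhibit overrejection after a choice among valid control groups. Randomized selection has been used by Tian and Taylor (2018) and Zrnic and Jordan (2023), and smooth transitions by Andrews and Cheng (2012). We are not aware of earlier lower bounds on the size error that hold across selection rules when both tests are valid, or of the two exponents.

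Section \ref{s:model} defines the tests. Section \ref{s:main} treats non-nested tests and Section \ref{s:gkm} the GKM24 test. All proofs are in the Appendix.

Notation: $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, $\kappa_{\min}$ and $\sigma_{\min}$ are the smallest eigenvalue and singular value, and $e_j$ is the $j$-th unit vector. The matrix $M_A$ projects off the columns of $A$. The standard normal density and quantiles are $\phi$ and $z_a$.

\section{Subvector Tests Based on Model Selection}\label{s:model}

Consider the model
\begin{equation}
y=Y\beta+W\gamma+\varepsilon,\qquad Y=\Zb\Pi_Y+V_Y,\qquad W=\Zb\Pi_W+V_W,
\end{equation}
with $y,Y\in\Re^n$, $W\in\Re^{n\times m}$, and $\Zb\in\Re^{n\times k}$. The hypothesis is $H_0:\beta=\beta_0$. Let $m\ge1$, $p:=m+1$, and $d:=k-m\ge1$. The model is overidentified when $d\ge2$. As in GKM24, $\alpha\in\{1\%,5\%,10\%\}$ and $d\le20$. We write $\cb:=\chi^2_{d,1-\alpha}$.

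The vectors $\omega_i:=(\Zb_i',\varepsilon_i,V_{Y,i},V_{W,i}')'$ are i.i.d.\ with law $F$. Put $U_i:=(\varepsilon_i+V_{W,i}'\gamma,V_{W,i}')'$, $\Pi:=(\Pi_Y,\Pi_W)$, $Q_F:=E\Zb_i\Zb_i'$, and
\[
R_F:=E\big(U_iU_i'\otimes Q_F^{-1/2}\Zb_i\Zb_i'Q_F^{-1/2}\big).
\]
The set of null data generating processes (DGPs from now on) is
\begin{align}
\F:=\{(\gamma,\Pi,F):\ &\|\gamma\|+\|\Pi\|\le B,\ E\|\omega_i\|^{16}\le B,\ E\Zb_i(\varepsilon_i,V_{Y,i},V_{W,i}')=0,\nonumber\\
&\kappa_{\min}(Q_F)\ge1/B,\ \kappa_{\min}(R_F)\ge1/B\},
\end{align}
where $B$ is fixed and large enough given $(k,m)$. Weak identification and nonidentification are allowed. The size of a test $\varphi\in\{0,1\}$ is its largest null rejection probability (NRP from now on), $\Sz(\varphi):=\sup_{\F}E\varphi$.\medskip

\textbf{The AKP test:} Let $\overline Y_0:=y-Y\beta_0$, $\widehat Q:=n^{-1}\Zb'\Zb$, and $Z:=\Zb\widehat Q^{-1/2}$. With $\widehat U_i'$ the rows of $M_{\Zb}(\overline Y_0,W)$, let $\widehat R:=n^{-1}\sum_i\widehat U_i\widehat U_i'\otimes Z_iZ_i'$. For positive definite $R$, let $\K(R)=G\otimes H$ be a nearest KP in Frobenius norm, with $G\in\Re^{p\times p}$ and $H\in\Re^{k\times k}$ positive definite and $G_{11}=1$. Define
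\[
\dist(R):=\|\K(R)-R\|,\qquad N(R):=R^{-1/2}(\K(R)-R)R^{-1/2}.
\]
Write $\K(\widehat R)=\widehat G\otimes\widehat H$, and let $\hat\kappa_1\ge\dots\ge\hat\kappa_p$ be the squared singular values of
\begin{equation}\label{Xhat}
\widehat X:=n^{-1/2}\widehat H^{-1/2}Z'(\overline Y_0,W)\widehat G^{-1/2}.
\end{equation}
The AKP test is $\pA:=1\{\hat\kappa_p>c_{1-\alpha}(\hat\kappa_1,d)\}$. The critical value is interpolated from a table. It is piecewise affine with finitely many pieces, never exceeds $\cb$, and is set to $\cb$ beyond the end of the table. All statistics are defined arbitrarily when a required inverse does not exist.\medskip

\textbf{Model selection:} A selection rule $S_n\in\{0,1\}$ combines a test $\varphi_0$ with a robust test $\pR$ into
\[
\varphi_{MS}:=(1-S_n)\varphi_0+S_n\pR.
\]
Unless stated otherwise, $\varphi_0=\pA$. Method 1 of GKM24 is
\begin{equation}\label{method1}
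S_n=1\{\widehat K_n>c_n\},\qquad \widehat K_n:=n^{1/2}\|N(\widehat R)\|,\qquad c_n\to\infty,\quad \tau_n:=c_n/n^{1/2}\to0.
\end{equation}
Their Method 2 replaces $\widehat K_n$ by another statistic computed from $(\widehat U_i,\Zb_i)_{i\le n}$.\medskip

\textbf{Efficient robust tests:} If $\Pi$ has full column rank, let $\Gamma:=Q_F\Pi$ and $\Sigma:=E\varepsilon_i^2\Zb_i\Zb_i'$. The linear term of the efficient $t$-ratio for $\beta$ is
\[
t_n:=\frac{e_1'(\Gamma'\Sigma^{-1}\Gamma)^{-1}\Gamma'\Sigma^{-1}n^{-1/2}\Zb'\varepsilon}{(e_1'(\Gamma'\Sigma^{-1}\Gamma)^{-1}e_1)^{1/2}}.
\]
The one- and two-sided critical regions are $\mathcal C_1(a):=\{t:t>z_{1-a}\}$ and $\mathcal C_2(a):=\{t:|t|>z_{1-a/2}\}$. Let $\F_S$ be the strongly identified part of $\F$, where $\sigma_{\min}(\Pi)\ge1$. For $r\in\{1,2\}$ and $\delta_n\in[0,\alpha)$, the next assumption says that $\pR$ is efficient (EF) there, at level $\alpha-\delta_n$.\smallskip

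\noindent\textbf{Assumption EF$(r,\delta_n)$:} $\sup_{\F_S}P\big(\pR\ne1\{t_n\in\mathcal C_r(\alpha-\delta_n)\}\big)=o(n^{-1/3})$.\smallskip

For one upper bound we require the test to be two-sided (TS) wherever it is not conservative.\smallskip

\noindent\textbf{Assumption TS:} There are $\alpha_0>0$ and $C<\infty$ such that, for all large $n$ and each DGP in $\F$, either (i) $E\pR\le\alpha-\alpha_0$, or (ii) $\Pi$ has full column rank and $P(\pR=1,\ t_n\notin\mathcal C_2(\alpha))\le Cn^{-1/3}$.\smallskip

\textbf{Example.} Let $\hat t$ be the robust two-step GMM $t$-ratio for $H_0$, with two-stage least squares as the first step, and let $\widehat\Pi$ be the least squares estimator of $\Pi$. The \emph{screened Wald test} rejects if $\sigma_{\min}(\widehat\Pi)>1/2$ and $\hat t\in\mathcal C_r(\alpha)$. We use it to show that the assumptions of our lower and upper bounds can hold together.

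\begin{lemma}\label{l:wald}
The screened Wald test satisfies Assumption EF$(r,0)$ and has size at most $\alpha+O((\ln n)^2n^{-1/2})$. For $r=2$ it also satisfies Assumption TS.
\end{lemma}

\section{Model Selection without Nested Critical Regions}\label{s:main}

\subsection{Nonrandom thresholds}

\begin{theorem}\label{t:hard}
Suppose Assumption EF$(2,\delta)$ holds for a fixed $\delta\in[0,\alpha)$, where $o(n^{-1/3})$ may be weakened to $o(1)$. For every rule of the form $(\ref{method1})$,
\[
\liminf_{n\to\infty}\Sz(\varphi_{MS})\ \ge\ \alpha+P\big(x_1>z_{1-(\alpha-\delta)/2},\ \|x\|^2\le\cb\big),\qquad x\sim N(0,I_d).
\]
\end{theorem}

\textbf{Comments. 1.} The bound exceeds $\alpha$ exactly when $\chi^2_{1,1-\alpha+\delta}<\cb$, that is, when the limiting critical region of $\pR$ is not contained in that of $\pA$. Thus Theorem 2 of GKM24 is false without Assumption RP, even with $\delta>0$.

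\textbf{2.} For $\alpha=5\%$, $d=2$, and $\delta=0$, the bound is about $6.26\%$. To remove it, the efficient test would have to be run at a level below $1.5\%$.\smallskip

The phenomenon is not tied to this pair of tests or to strong identification. Under $F_0$, let the components of $\omega_i$ be independent and uniform on $[-\sqrt3,\sqrt3]$. Set $\gamma=0$ and fix any sequence $\Pi_n$ with $\|\Pi_n\|\le B$. Let $\xi_n:=n^{-1/2}vec(\Zb'(\varepsilon,V_Y,V_W))$ and $\xi\sim N(0,I_{k(p+1)})$. The next assumption says that each test has a limit (LIM) that is unaffected by higher moments involving $\varepsilon_i$.\smallskip

\noindent\textbf{Assumption LIM:} There are a.e.\ continuous $\{0,1\}$-valued functions $\psi_0,\psi_1$ such that $\varphi_0-\psi_0(\xi_n)\to_p0$ and $\pR-\psi_1(\xi_n)\to_p0$ under every sequence $F_n$ with the following properties. It has density at most 2 relative to $F_0$. It shares with $F_0$ the law of $(\Zb_i,V_{Y,i},V_{W,i})$ and all moments of order at most three. Its fourth moments converge to those of $F_0$.

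\begin{theorem}\label{t:rigid}
Let $\varphi_0$ and $\pR$ be any tests that satisfy Assumption LIM with $E\psi_0(\xi)=E\psi_1(\xi)=\alpha$. Unless $\psi_0=\psi_1$ a.e., every rule of the form $(\ref{method1})$ gives $\liminf_n\Sz(\varphi_{MS})>\alpha$.
\end{theorem}

\subsection{Main result}

We now allow for much more general selection rules, subject to a residual-based (RB) restriction.\smallskip

\noindent\textbf{Assumption RB:} (i) $S_n$ is a measurable function of $(\Zb,Y,W,M_{\Zb}y)$ and of a random element independent of the data. (ii) $\liminf_nP(S_n=0)\ge1/2$ under each fixed conditionally homoskedastic DGP in $\F$.\smallskip

Part (i) holds for both methods of GKM24, for any other residual-based test of KP structure or homoskedasticity, and for rules that also use first-stage statistics. Part (ii) excludes rules that simply discard the AKP test.

\begin{theorem}\label{t:lower}
There is $c>0$, depending only on $(\alpha,k,m)$, such that every rule satisfying Assumption RB obeys the following bounds for all large $n$.

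(a) Under Assumption EF$(1,\delta_n)$, $\ \Sz(\varphi_{MS})\ge\alpha-\delta_n+cn^{-1/4}$.

(b) Under Assumption EF$(2,\delta_n)$ with $d\ge2$, $\ \Sz(\varphi_{MS})\ge\alpha-\delta_n+cn^{-1/3}$.
\end{theorem}

\textbf{Comments. 1.} The intuition is as follows. Suppose the rule passes from one test to the other over a band that is $L$ standard errors wide. Using the AKP test in that band costs $L/n^{1/2}$. Under skewness, the rule also reacts to the sample moments that drive the tests. This costs $1/L$ in general and $1/L^2$ when both tests are symmetric. Balancing the two costs gives the exponents. The proof must handle rules with no smoothness or monotonicity. It does so by averaging over a prior that solves a differential equation, a device familiar from second-order minimax estimation (Bickel (1981)). In part (b) this is the Airy equation.

\textbf{2.} In the DGPs used for Theorems \ref{t:hard} and \ref{t:lower}, all roots other than $\hat\kappa_p$ diverge. Both theorems therefore also hold with the critical value $\cb$, and when $c_{1-\alpha}(\cdot,d)$ is evaluated at the second smallest root, as in Hoekstra and Windmeijer (2026).

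\textbf{3.} Assumption RB(i) is a real restriction. It excludes, for example, a rule that looks at both decisions and, in a band around the threshold, rejects only if both tests do. Such a rule gives up rejection probability to first order inside the band.

\subsection{A rule that attains the bounds}

Let $\Lambda$ be independent of the data and of both tests, with distribution function $\Theta(x):=\sin^2(\pi(x-1)/2)$ on $[1,2]$. Define
\begin{equation}\label{random}
S_n=1\{\widehat K_n>\Lambda c_n\},\qquad c_n/(\ln n)^2\to\infty,\quad\tau_n\to0.
\end{equation}
This rule satisfies Assumption RB, because $\widehat K_n=O_p(1)$ under KP structure.

\begin{theorem}\label{t:upper}
For the rule $(\ref{random})$ there is $C<\infty$ such that the following hold for all large $n$.

(a) For arbitrary tests $\varphi_0$ and $\pR$,
\[
\Sz(\varphi_{MS})\le\max\Big\{\Sz(\pR),\ \sup_{\F:\,\dist(R_F)\le C\tau_n}E\varphi_0\Big\}+C/c_n.
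\]

(b) If $\varphi_0=\pA$ and $c_n=n^{1/4}$, then $\Sz(\varphi_{MS})\le\max\{\alpha,\Sz(\pR)\}+Cn^{-1/4}$.

(c) If $\varphi_0=\pA$, $c_n=n^{1/6}$, and Assumption TS holds, then $\Sz(\varphi_{MS})\le\alpha+Cn^{-1/3}$.
\end{theorem}

\textbf{Comments. 1.} Take the screened Wald test as $\pR$. By Lemma \ref{l:wald} and Theorems \ref{t:lower} and \ref{t:upper}, the best order of the excess size among rules satisfying Assumption RB is exactly $n^{-1/4}$ for $r=1$, and exactly $n^{-1/3}$ for $r=2$ and $d\ge2$.

\textbf{2.} By part (a), any test that is asymptotically valid along sequences with $\dist(R_F)\to0$ can be combined with any asymptotically valid robust test. Neither nesting nor a reduction of the nominal level is needed.

\textbf{3.} Parts (b) and (c), and the upper bound in Theorem \ref{t:gkm} below, use Theorem 1 of GKM24, which states that $\pA$ has asymptotic size $\alpha$ under approximate KP structure. One step in the proof of that theorem is numerical. Our lower bounds do not use it.

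\section{The GKM24 Test and the Choice of $c_n$}\label{s:gkm}

Let $\pR$ now be the AR/AR test at level $\alpha-\delta$, with $\delta\in[0,\alpha)$. Let $HAR(\tilde\gamma):=n\hat g'\widehat\Sigma^{-1}\hat g$, where $\hat g$ and $\widehat\Sigma$ are the sample mean and covariance of $\Zb_i(\overline Y_{0i}-W_i'\tilde\gamma)$. We need only one property of the test:
\begin{equation}\label{arar}
\pR=1\quad\Longrightarrow\quad\inf_{\tilde\gamma}HAR(\tilde\gamma)\ge\cb.
\end{equation}
It follows from the definition in GKM24, Section 3.2. A point with $HAR(\tilde\gamma)<\cb$ lies in the first-step confidence set. At that point the second-step statistic is at most $HAR(\tilde\gamma)$ and the second-step critical value is at least $\cb$.

\begin{theorem}\label{t:gkm}
(a) For the rule $(\ref{method1})$ with $c_n/(\ln n)^2\to\infty$, there are $0<c<C<\infty$ such that, for all large $n$,
\[
\alpha+c\tau_n\ \le\ \Sz(\varphi_{MS})\ \le\ \max\{\alpha,\Sz(\pR)\}+C\tau_n.
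\]

(b) Suppose instead that $c_n=\tau n^{1/2}$ for a fixed $\tau>0$. Let $\ell\ge1$ satisfy $1-1/\ell<\tau$. There are fixed DGPs with conditionally normal errors, each in $\F$ for large enough $B$, whose limiting NRPs are arbitrarily close to $P(\ell\chi_1^2+\chi^2_{d-1}>\cb)$, with the two variables independent. For $\tau\ge1$, limiting NRPs arbitrarily close to one occur.
\end{theorem}

\textbf{Comments. 1.} The choice $c_n=(\ln n)^3$ gives $\tau_n=(\ln n)^3n^{-1/2}$. Compared with Theorem \ref{t:lower}, nesting thus reduces the error due to selection by a power of $n$. The upper bound allows $\delta=0$ and does not use the high-level condition on the estimator of $\gamma$ in Lemma 1 of GKM24.

\textbf{2.} GKM24 recommend $\tau_n=c(k,m)/\ln\ln n$, with constants calibrated by simulation. By part (a), the excess size is then at least of order $1/\ln\ln n$. Their $c(2,1)=.85$ gives $\tau_n\approx.38$ at $n=10^4$, and for this $\tau$ part (b) yields about 12\% at nominal size 5\%. Their $c(4,2)=3.2$ gives $\tau_n>1$ up to $n=4\times10^{10}$. These figures refer to limits with the threshold held at its recommended value. They are not finite-sample NRPs, and they do not contradict the asymptotic results of GKM24.

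\section{Conclusion}

The nesting condition of GKM24 is not an artifact of their proof. Without it, their distance-based rule can overreject to first order. Among residual-based rules that switch to an efficient test, a random threshold gives the best possible order of size error.

Some questions remain. We have not matched the constants in the bounds. We have verified the rate conditions EF and TS for the screened Wald test, but not for the AR/QLR1 test. Method 2 of GKM24 satisfies the restriction RB(i) of Theorem \ref{t:lower}, but we have not derived analogues of the other theorems for it.

\appendix
\section{Appendix}

Section \ref{a:tech} collects the tools and proves Lemma \ref{l:wald}. Sections \ref{a:hard}--\ref{a:gkm} prove the theorems in order. Throughout, $n$ is large, $C$ denotes constants that may change between occurrences, and $O(\cdot)$ terms are uniform over the DGPs considered. Put $b_n:=(\ln n/n)^{1/2}$ and $\rho_n:=(\ln n)^2n^{-1/2}$.

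\subsection{Technical lemmas}\label{a:tech}

We use three published results.

(F1) (Fuk and Nagaev (1971).) For centered i.i.d.\ variables with bounded fourth moment, $P(|\sum_{i\le n}X_i|>x)\le Cnx^{-4}+2\exp(-x^2/(Cn))$.

(F2) (Yurinskii (1975), with Strassen (1965).) Consider centered i.i.d.\ vectors of fixed dimension with identity covariance and bounded third moments. Their normalized sum can be coupled with a standard normal vector so that the two differ by more than $Cn^{-1/2}$ with probability at most $Cn^{-1/2}$.

(F3) (Wongkew (1993).) For $\epsilon\le1$, the $\epsilon$-neighborhood of the zero set of a nonzero real polynomial meets any unit ball in volume at most $C\epsilon$, where $C$ depends only on the degree and the dimension.\smallskip

Let $\Delta_n$ collect the differences between sample and population means of all monomials of degree at most four in $\omega_i$. Then $E\|\Delta_n\|^2\le C/n$. By (F1), for a suitable $C$, the event $\En:=\{\|\Delta_n\|\le Cb_n\}$ has probability $1-O(1/n)$. Because $\widehat U_i=U_i-(n^{-1}U'\Zb)\widehat Q^{-1}\Zb_i$, the matrix $\widehat R$ is a smooth function of $\Delta_n$ near zero, with uniformly bounded derivatives and value $R_F$ at zero. In particular $\widehat R=R_F+O(b_n)$ on $\En$.

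By Van Loan and Pitsianis (1993), $\K(R)$ is the best rank-one approximation of a rearrangement of $R$. Hence $\K$, its two factors, and $N$ are smooth wherever the largest singular value of the rearrangement is simple. This includes a neighborhood of any compact set of positive definite KPs. The derivative of $\K$ at $I_{kp}$ is the orthogonal projection onto $\{A_1\otimes I_k+I_p\otimes A_2\}$. Write $D^\perp$ for the residual of $D$ from this projection, so that
\begin{equation}\label{perp}
(A_1\otimes A_2)^\perp=\Big(A_1-\frac{\mathrm{tr}A_1}{p}I_p\Big)\otimes\Big(A_2-\frac{\mathrm{tr}A_2}{k}I_k\Big).
\end{equation}

\begin{lemma}\label{l:K}
Let $D$ be symmetric with $D^\perp\ne0$, let $b\in\Re$, and let $c_n$ be as in $(\ref{method1})$. There is a positive sequence $\eta_n\to0$ such that, along any DGPs in $\F$ with $R_F=I+\eta_nD$,
\[
\widehat K_n-c_n=\langle D^\perp,\Xi_n\rangle/\|D^\perp\|-b+o_p(1),\qquad\Xi_n:=n^{1/2}(\widehat R-R_F).
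\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:K}.} We have $N(I+\eta D)=-\eta D^\perp+O(\eta^2)$. By continuity there is a positive $\eta_n\to0$ with $n^{1/2}\|N(I+\eta_nD)\|=c_n-b$. Since $\Xi_n=O_p(1)$, we have $n^{1/2}N(\widehat R)=n^{1/2}N(R_F)-\Xi_n^\perp+o_p(1)$. The first term has diverging norm and limiting direction $-D^\perp/\|D^\perp\|$. Expanding the norm gives the claim. $\square$\medskip

Most of our examples are \emph{cell designs}. Let $J_i$ be uniform on $\{1,\dots,k\}$ and set
\[
\Zb_i=k^{1/2}e_{J_i},\quad\gamma=0,\quad\Pi_W=(e_{d+1},\dots,e_k),\quad\Pi_Y=e_{j_0}\ \text{ for some }j_0\le d.
\]
Given $J_i=j$, all error components are independent and centered, $V_{Y,i}$ has variance one, and the $l$-th component of $U_i=(\varepsilon_i,V_{W,i}')'$ has variance $A_{lj}>0$. Then $Q_F=I$, $\sigma_{\min}(\Pi)=1$, and $R_F$ is diagonal with entries $A_{lj}$. By the Perron--Frobenius theorem, the largest singular value of $A\in\Re^{p\times k}$ is simple, and $\K(R_F)$ is diagonal with entries given by the best rank-one approximation $A^*$ of $A$. With $n_j$ the number of observations in cell $j$, define
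\[
x_j:=(n_jA_{1j})^{-1/2}\sum_{i:J_i=j}\varepsilon_i,\qquad a_j:=A_{1j}/A^*_{1j}.
\]
The \emph{$\eta$-design} has $A_{11}=1+\eta$ and all other variances equal to one. For it we write $a_j(\eta)$.

\begin{lemma}\label{l:cell}
(a) In cell designs in $\F$, on $\En$, the critical value of $\pA$ equals $\cb$, and
\[
\hat\kappa_p=\sum_{j\le d}a_jx_j^2+O(\rho_n),\qquad t_n=x_{j_0}+O(\rho_n).
\]
(b) Let $\mathsf n_j$ be independent standard normal variables and let $f_d$ be the $\chi^2_d$ density. Then
\[
P\Big(\sum_{j\le d}a_j(\eta)\mathsf n_j^2>\cb\Big)=\alpha+\nu\eta+O(\eta^2),\qquad\nu:=\frac{m^2}{pk}\,\frac{\cb f_d(\cb)}{d}>0.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:cell}.} (a) On $\En$, $n_j/n=1/k+O(b_n)$ and $x_j^2=O(\ln n)$. Since $\Sigma$ is diagonal, $t_n=(kn_{j_0}/n)^{1/2}x_{j_0}$, which gives the second expansion.

Replacing $(\widehat G,\widehat H)$ in (\ref{Xhat}) by the factors of $\K(R_F)$ multiplies each root by $1+O(b_n)$. The resulting matrix is $(\tilde x,X_W)$, where $\tilde x_j=a_j^{1/2}x_j$. Up to an error $O((\ln n)^{1/2})$, the first $d$ rows of $X_W$ vanish and the last $m$ form a diagonal matrix with entries of exact order $n^{1/2}$. Hence the $m$ largest roots are of order $n$, and $M_{X_W}=\mathrm{diag}(I_d,0)+O(b_n)$. The smallest root $\kappa$ is at most $\|\tilde x\|^2$ and solves
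\[
\kappa=\tilde x'\tilde x-\tilde x'X_W(X_W'X_W-\kappa I)^{-1}X_W'\tilde x=\tilde x'M_{X_W}\tilde x+O((\ln n)^2/n).
\]

(b) Here $R_F=I+\eta\,(e_1e_1'\otimes e_1e_1')$. By (\ref{perp}), $a_j(\eta)=1+\eta(1-1/p)(1\{j=1\}-1/k)+O(\eta^2)$. The derivatives sum over $j\le d$ to $m^2/(pk)$. By symmetry and scaling, each partial derivative of $P(\sum_{j\le d}a_j\mathsf n_j^2>\cb)$ at $a=(1,\dots,1)$ equals $\cb f_d(\cb)/d$. $\square$\medskip

The next lemma says that a test can be appreciably correlated with the sample moments only where it is conservative.

\begin{lemma}\label{l:cov}
Fix $C_1<\infty$, let $\rho_n\le\tau_n\to0$, and consider DGPs in $\F$ with $\dist(R_F)\le C_1\tau_n$. There is $C_2$ such that, with $\sigma(\varphi):=\alpha+C_2\tau_n-E\varphi$,
\begin{equation}\label{slack}
\|E(\varphi\,n^{1/2}\Delta_n)\|^2\le C\sigma(\varphi)
\end{equation}
holds (a) for $\varphi=\pA$, and (b) for $\varphi=\pR$ if Assumption TS holds and $\tau_n\ge n^{-1/3}$. In particular $\sigma(\varphi)\ge0$ in both cases. (c) For each $C_3$, $P(|\hat\kappa_p-\cb|\le C_3\tau_n)=O(\tau_n)$.
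\end{lemma}

\noindent\textbf{Proof of Lemma \ref{l:cov}.} \emph{Step 1: coupling.} Let $G\otimes H=\K(R_F)$ and $\Pi_*:=\Pi_W(\gamma,I_m)$, and put
\[
M:=n^{1/2}H^{-1/2}Q_F^{1/2}\Pi_*G^{-1/2},\qquad\mathsf E_n:=n^{-1/2}H^{-1/2}Q_F^{-1/2}\Zb'UG^{-1/2}.
\]
Then $M$ has rank less than $p$, and $vec\,\mathsf E_n$ has covariance $I+O(\tau_n)$. Let $\zeta_n$ be $n^{1/2}\Delta_n$ plus an independent standard normal vector, so that $E\varphi\zeta_n=E\varphi n^{1/2}\Delta_n$ for any test $\varphi$. The pair $(\mathsf E_n,\zeta_n)$ is a normalized i.i.d.\ sum whose covariance has eigenvalues bounded away from zero and infinity. By (F2), on an extended probability space there is a centered normal pair $(\mathsf E,\zeta)$ with the same covariance that is within $Cn^{-1/2}$ of it with probability $1-O(n^{-1/2})$. By Cauchy--Schwarz, $E\|\zeta_n-\zeta\|=O(n^{-1/4})$.

Put $X:=M+\mathsf E$. On $\En$,
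\[
\widehat X=(I+O(b_n))\big(M+\mathsf E_n+O(n^{-1/2}\ln n)\big)(I+O(b_n)).
\]
So with probability $1-O(n^{-1/2})$, the singular values $\hat s_i$ of $\widehat X$ and $s_i$ of $X$ satisfy
\begin{equation}\label{sv}
|\hat s_i-s_i|\le\rho_n(1+s_i),\qquad i\le p.
\end{equation}

\emph{Step 2: the boundary of the critical region.} Write $\pA=\psi(\widehat X)$ and $\kappa_i=s_i^2$. Multiply together the factors $\kappa_i-a\kappa_j-b$, over all $i\ne j$ and all affine pieces $a\kappa+b$ of the critical value function, and the factors $\kappa_i-\kappa^*$, over all $i$ and all break points $\kappa^*$. The product is symmetric in the $\kappa_i$ and is therefore a nonzero polynomial in $X$. Off its zero set $\mathcal A$, the function $\psi$ is locally constant. Summing (F3) over a cover by unit balls gives, uniformly in $M$,
\begin{equation}\label{tube}
P(X\text{ is within }\epsilon\text{ of }\mathcal A)\le C\epsilon.
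\end{equation}

Choose $\bar s$ with $\bar s^2$ larger than $\cb$ and all break points. Then $\psi$ depends only on the values $\min\{s_i,\bar s\}$. Form $X^\circ$ from $X$ by replacing $s_i$ with $\hat s_i$ whenever $s_i\le\bar s+1$. Under (\ref{sv}), $\psi(X^\circ)=\pA$ and $\|X^\circ-X\|\le C\rho_n$. If $\pA\ne\psi(X)$, the segment from $X$ to $X^\circ$ meets $\mathcal A$. Hence $P(\pA\ne\psi(X))=O(\rho_n)$. Likewise, (\ref{sv}) and $|\hat\kappa_p-\cb|\le C_3\tau_n$ place $X$ within $C\tau_n$ of $\mathcal A$. With (\ref{tube}), this proves (c).

\emph{Step 3: proof of (a).} Let $\mathcal P(M):=E\psi(M+\mathsf N)$, where $\mathsf N$ has i.i.d.\ standard normal entries. This function is invariant under $M\mapsto MO$ for orthogonal $O$. Also $\mathcal P((0,M_W))$ is the limiting NRP of $\pA$ when $\omega_i$ is standard normal, $\gamma=0$, and $\Pi_W=n^{-1/2}M_W$. By Theorem 1 of GKM24, $\mathcal P\le\alpha$ on all matrices of rank less than $p$.

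Take a unit vector $b$ with $Mb=0$. The reflection $O=I-2bb'$ fixes $M$, so $\nabla\mathcal P(M)b=0$. Thus $M+\nabla\mathcal P(M)$ also has rank less than $p$. A second derivative of $\mathcal P$ in a unit direction has the form $E[\psi\cdot(\mathsf n_1^2-1)]$, so it is at most one in absolute value. As in Glaeser's (1963) inequality, Taylor's theorem gives
\[
\alpha\ge\mathcal P(M+\nabla\mathcal P(M))\ge\mathcal P(M)+\tfrac12\|\nabla\mathcal P(M)\|^2.
\]
The densities of $\mathsf E$ and $\mathsf N$ differ by $O(\tau_n)$ in $L^1$ with weight $1+\|x\|$. Hence $E\pA=\mathcal P(M)+O(\tau_n)$ and $E\psi(X)\mathsf E=\nabla\mathcal P(M)+O(\tau_n)$. Steps 1 and 2 give $E\pA\zeta_n=E\psi(X)\zeta+O(\rho_n^{1/2})$. Since $E(\zeta|\mathsf E)$ is linear in $\mathsf E$ with bounded coefficients,
\[
\|E\pA\zeta_n\|^2\le C(\|\nabla\mathcal P(M)\|^2+\tau_n)\le C(\alpha-\mathcal P(M)+\tau_n)\le C\sigma(\pA)
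\]
for $C_2$ large enough.

\emph{Step 4: proof of (b).} In case (i) of Assumption TS, $\sigma(\pR)\ge\alpha_0$ and the left side of (\ref{slack}) is bounded. In case (ii), put $\varphi^*:=1\{t_n\in\mathcal C_2(\alpha)\}$. The summands of $t_n$ have unit variance and bounded third moments, because $\kappa_{\min}(\Sigma)\ge B^{-2}$. Apply the coupling of Step 1 with $t_n$ in place of $\mathsf E_n$. Since $\mathcal C_2(\alpha)$ is symmetric, it gives $E\varphi^*=\alpha+O(n^{-1/2})$ and $E\varphi^*n^{1/2}\Delta_n=O(n^{-1/4})$. Moreover, for large $C_2$,
\[
E|\pR-\varphi^*|=E\varphi^*-E\pR+2P(\pR>\varphi^*)\le\sigma(\pR)-\tau_n.
\]
Cauchy--Schwarz now yields (\ref{slack}). $\square$\medskip

\noindent\textbf{Proof of Lemma \ref{l:wald}.} On $\En$, $\widehat\Pi=\Pi+O(b_n)$. If $\sigma_{\min}(\Pi)<1/4$, the test does not reject on $\En$. Otherwise $n^{-1/2}\hat t$ is a smooth function of $\Delta_n$ near zero, with uniformly bounded derivatives, value zero at zero, and linear term $n^{-1/2}t_n$. So $\hat t=t_n+O(\rho_n)$ on $\En$. By the Berry--Esseen theorem, the event $\{t_n\in\mathcal C_r(\alpha)\}$ has probability $\alpha+O(n^{-1/2})$ and differs from $\{\hat t\in\mathcal C_r(\alpha)\}$ with probability $O(\rho_n)$. For DGPs in $\F_S$, the screen is passed on $\En$. All three claims follow. $\square$

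\subsection{Proofs of Theorems \ref{t:hard} and \ref{t:rigid}}\label{a:hard}

\noindent\textbf{Proof of Theorem \ref{t:hard}.} Use the $\eta$-design with $j_0=1$. In cell 1 let $\varepsilon_i=(1+\eta)^{1/2}\tilde\varepsilon_i$, where $\tilde\varepsilon_i$ equals $2$ with probability $1/5$ and $-1/2$ otherwise. Then $\tilde\varepsilon_i^2=1+\frac32\tilde\varepsilon_i$. Let all other errors be $\pm1$ with equal probability.

The diagonal entries of $\widehat R$ are within-cell sample variances. As $\eta\to0$, the first diagonal entry of $\Xi_n$ is $\frac32k^{1/2}x_1+o_p(1)$, and the other diagonal entries are $o_p(1)$. For $D=e_1e_1'\otimes e_1e_1'$, the matrix $D^\perp$ is diagonal with a positive first entry. Put $z:=z_{1-(\alpha-\delta)/2}$. By Lemma \ref{l:K}, we can choose $\eta_n\to0$ so that
\[
\widehat K_n-c_n=\lambda(x_1-z)+o_p(1)
\]
for a constant $\lambda>0$. Also $x:=(x_1,\dots,x_d)'\to_dN(0,I_d)$. By Lemma \ref{l:cell}, with probability tending to one,
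\[
S_n=1\{x_1>z\},\qquad\pR=1\{|x_1|>z\},\qquad\pA=1\{\|x\|^2>\cb\}.
\]
The NRP therefore converges to the normal probability of $\{x_1>z\}\cup\{\|x\|^2>\cb\}$. $\square$\medskip

\noindent\textbf{Proof of Theorem \ref{t:rigid}.} We drop the observation index. Let $g:=\varepsilon V_{W1}\Zb_1\Zb_2$, where subscripts denote components. Let $f_1,\dots,f_q$, with $q=k(p+1)$, be the components of $vec(\Zb(\varepsilon,V_Y,V_W'))$. The products $gf_l$ are distinct monomials of degree six. Each contains $\varepsilon$, and each contains some variable to the first power.

Let $P_l$ be the product of univariate $F_0$-orthogonal polynomials whose leading monomial is $gf_l$, scaled so that $E_{F_0}P_lgf_l=1$. It is orthogonal to every other monomial of degree at most six. Similarly, $g$ is orthogonal to every other monomial of degree at most four. For small $\eta$ and small $v\in\Re^q$, define
\[
dF/dF_0:=1+\eta g+\sum_lv_lP_l\ \in\ (0,2).
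\]
Each added term integrates to zero over $\varepsilon$. Among moments of order at most four, only $E_Fg=\eta$ changes. So Assumption LIM applies when $\eta\to0$ with $v$ fixed. By orthogonality and parity, $E_Fgf_l=v_l$ and $E_Fg^2=1$.

We have $R_F=I+\eta D$ with $D=(e_1e_2'+e_2e_1')\otimes(e_1e_2'+e_2e_1')=D^\perp$. All moments that are linear in $U$ and cubic in $\Zb$ vanish, so estimating the residuals has no first-order effect and
\[
\Xi_n=n^{-1/2}\sum_i(U_iU_i'\otimes\Zb_i\Zb_i'-R_F)-I_p\otimes n^{1/2}(\widehat Q-I)+o_p(1).
\]
Hence $\langle D,\Xi_n\rangle/\|D\|=2n^{-1/2}\sum_i(g_i-\eta)+o_p(1)$. By Lemma \ref{l:K} with $b=2t$, for each $t\in\Re$ there is a sequence of DGPs with limiting NRP
\[
\alpha+\mathcal D(t,v),\qquad\mathcal D(t,v):=E\big[(\psi_1-\psi_0)(\xi)1\{\zeta>t\}\big].
\]
Here $(\xi,\zeta)$ is jointly normal, $\zeta\sim N(0,1)$, and $Cov(\xi,\zeta)=v$.

Suppose $\mathcal D(t,v)\le0$ for all $t$ and all small $v$. Since $E(\psi_1-\psi_0)(\xi)=0$, replacing $\zeta$ by $-\zeta$ gives $\mathcal D(-t,-v)=-\mathcal D(t,v)$. So $\mathcal D$ vanishes, and $E[(\psi_1-\psi_0)(\xi)|\zeta]=0$. For all real $s$ and small $v$ it follows that
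\[
0=E[(\psi_1-\psi_0)(\xi)e^{\mathrm is\zeta}]=e^{-s^2(1-\|v\|^2)/2}E[(\psi_1-\psi_0)(\xi)e^{\mathrm isv'\xi}].
\]
The vectors $sv$ exhaust $\Re^q$. By uniqueness of Fourier transforms, $\psi_0=\psi_1$ a.e. $\square$

\subsection{Proof of Theorem \ref{t:lower}}

We treat $r=1$ and $r=2$ together. Put $h_n:=n^{-r/(2r+2)}$.\smallskip

\emph{Step 1: a kernel and a prior.} Let $q_0(x):=P(x^2+\chi^2_{d-1}>\cb)$, with $\chi_0^2:=0$, and define
\[
\Psi_0(x):=\begin{cases}(q_0(x)-1\{x>z_{1-\alpha}\})\phi(x),&r=1,\\ (q_0(x)-\alpha)\phi(x),&r=2,\end{cases}
\qquad\Psi_j(x):=\int_{-\infty}^x\Psi_{j-1}.
\]
In both cases $\int\Psi_0=0$.

For $r=1$, $\Psi_1(x)$ equals $\int_{-\infty}^xq_0\phi$ if $x\le z_{1-\alpha}$, and $\int_x^\infty(1-q_0)\phi$ otherwise. For $r=2$ and $d\ge2$, $\Psi_0$ is even, negative on an interval around zero, and positive outside it. So $\Psi_1$ is odd and positive on $(-\infty,0)$, and $\Psi_2$ is even and positive. In both cases $\Psi_r$ is nonnegative, integrable, and positive on $(-\infty,\cb^{1/2})$. The complement of this interval has normal probability at most $\alpha/2<1/3$. Therefore
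\[
\mu:=\int\Psi_r\in(0,\infty),\qquad c_*:=\inf\Big\{\int u\Psi_r:\ 0\le u\le1,\ \int u\phi\ge\tfrac13\Big\}>0.
\]

Put $a:=\nu/(k\mu)$, with $\nu$ from Lemma \ref{l:cell}. We define a function $w\ge0$ on an interval $[0,s_1]$ and set it to zero elsewhere.

For $r=1$, let $w(s)=e^{-as^2/2}$, and choose $s_1$ so that $2k\mu w(s_1)\le c_*/2$.

For $r=2$, let $w$ solve $w''=-asw$ with $w(0)=0$ and $w'(0)=1$. Let $s_1$ be its first positive zero, which exists by Sturm's comparison theorem. Note that $w'(s_1-)<0$.

In both cases, the $r$-th distributional derivative of $w$ on $\Re$ is
\begin{equation}\label{wr}
w^{(r)}=\boldsymbol\delta_0-a\,s\,w(s)-w^{(r-1)}(s_1-)\,\boldsymbol\delta_{s_1},
\end{equation}
where $\boldsymbol\delta_s$ is the unit mass at $s$.\smallskip

\emph{Step 2: what the rule can see.} For $s\in[0,s_1]$ let $\theta:=e^{h_ns}$. Use the $\eta$-design with $1+\eta=\theta^2$ and $j_0=r$. In cell 1 let $\varepsilon_i=\theta(\mathsf e_i-1)$, with $\mathsf e_i$ standard exponential. Let all other errors be standard normal. These DGPs lie in $\F_S$.

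Condition on the labels $J=(J_1,\dots,J_n)$. Call $J$ regular if $\min_jn_j\ge n/(2k)$, which has probability $1-O(1/n)$. Let $\bar{\mathsf e}$ be the mean of the $\mathsf e_i$ in cell 1, and put
\[
T:=n_1^{1/2}\ln\bar{\mathsf e},\qquad L:=n_1^{1/2}h_n,\qquad\hat v:=h_n^{-1}\ln(\theta\bar{\mathsf e})=s+T/L.
\]
Because $h_n^{r+1}=n^{-r/2}$, for regular $J$ we have
\begin{equation}\label{Lr}
L^{-r}=(n/n_1)^{r/2}h_n\in[h_n,2kh_n].
\end{equation}

The residuals of $\varepsilon$ in cell 1 are $\theta\bar{\mathsf e}(\mathsf e_i/\bar{\mathsf e}-1)$, and the ratios $\mathsf e_i/\bar{\mathsf e}$ are jointly independent of $\bar{\mathsf e}$. In the other cells, the residuals are independent of the cell means. Given $J$, the pair $(Y,W)$ is independent of $\varepsilon$. By Assumption RB(i), $S_n$ is therefore a function of $J$, of $\hat v$, and of variables that, given $J$, are independent of $(T,x_2,\dots,x_d)$ and have a law free of $s$. So there are functions $u_J:\Re\to[0,1]$, \emph{not depending on $s$}, with
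\begin{equation}\label{u}
P(S_n=0\mid J,T,x_2,\dots,x_d)=u_J(s+T/L).
\end{equation}

Given regular $J$, the variables $T,x_2,\dots,x_d$ are independent and the $x_j$ are standard normal. The density of $T$ is $n_1^{n_1-1/2}\exp(n_1^{1/2}x-n_1e^{x/n_1^{1/2}})/(n_1-1)!$. By Stirling's formula it equals $\phi(x)(1+O((1+|x|^3)n^{-1/2}))$ for $|x|\le n_1^{1/6}$. So the law of $T$ is within $O(n^{-1/2})$ of $N(0,1)$ in total variation.

From now on set $u_J$ to zero outside $\mathcal V:=[-1,s_1+1]$, and identically to zero for irregular $J$. This changes the probabilities below by $O(n^{-1/2})$.\smallskip

\emph{Step 3: the rejection probability.} For $v\in\mathcal V$ let $a_{j,v}:=a_j(e^{2h_nv}-1)$, and define
\[
\mathcal Q_v:=a_{1,v}T^2+\sum_{j=2}^da_{j,v}x_j^2,\qquad q_v(x):=P\Big(a_{1,v}x^2+\sum_{j=2}^da_{j,v}\mathsf n_j^2>\cb\Big),\qquad g_v:=(q_v-q_0)\phi.
\]
The function $g_v$ vanishes for $x^2>2\cb$. Since $a_{j,v}=1+O(h_n)$, and by Lemma \ref{l:cell}(b),
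\begin{equation}\label{g}
\int|g_v|=O(h_n),\qquad\int g_v=2\nu h_nv+O(h_n^2).
\end{equation}

On $\En$ we have $T=x_1+O(n^{-1/2}\ln n)$, $\hat v\in\mathcal V$, and $a_{j,\hat v}=a_{j,s}+O(b_n)$. By Lemma \ref{l:cell}(a), both $\hat\kappa_p$ and $\mathcal Q_{\hat v}$ are then within $O(\rho_n)$ of $\mathcal Q_s$. Also $P(|\mathcal Q_s-\cb|\le C\rho_n)=O(\rho_n)$. Hence $\pA=1\{\mathcal Q_{\hat v}>\cb\}$ except with probability $O(\rho_n)$.

Let $\varphi^*:=1\{T>z_{1-\alpha}\}$ for $r=1$ and $\varphi^*:=1\{|x_2|>z_{1-\alpha/2}\}$ for $r=2$. By Assumption EF and Lemma \ref{l:cell}(a), $P(\pR\ne\varphi^*)\le\delta_n+o(h_n)$. Thus
\[
E\varphi_{MS}\ge E\varphi^*+E\big[(1-S_n)(1\{\mathcal Q_{\hat v}>\cb\}-\varphi^*)\big]-\delta_n-o(h_n).
\]
Apply (\ref{u}) and replace $T$ by a standard normal variable. Uniformly in $s\in[0,s_1]$,
\begin{equation}\label{nrp}
\Sz(\varphi_{MS})-\alpha+\delta_n\ge E\,I_J(s)-o(h_n),
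\end{equation}
where the expectation is over $J$ and
\[
I_J(s):=\int u_J(s+x/L)\big(\Psi_0(x)+g_{s+x/L}(x)\big)\,dx.
\]

\emph{Step 4: averaging.} Fix a regular $J$. Substituting $v=s+x/L$ gives
\[
\int w(s)I_J(s)\,ds=\int_{\mathcal V}u_J(v)\,(B_1(v)+B_2(v))\,dv,
\]
with $B_1(v):=\int w(v-x/L)\Psi_0(x)dx$ and $B_2(v):=\int w(v-x/L)g_v(x)dx$. The remainders below are measured in $L^1(\mathcal V)$. They are uniform over regular $J$, because $L\to\infty$ uniformly.

Since $w$ is piecewise Lipschitz, $\int\sup_{x^2\le2\cb}|w(v-x/L)-w(v)|\,dv=O(1/L)$. With (\ref{g}), this gives
\[
B_2(v)=2\nu h_n\,vw(v)+o(h_n).
\]
Put $\Psi^L(v):=L\Psi_r(Lv)$. Integrating by parts $r$ times gives $B_1=L^{-r}\,\Psi^L*w^{(r)}$. The kernel $\Psi^L/\mu$ is an approximate identity, so by (\ref{wr})
\[
B_1(v)=L^{-r}\big[\Psi^L(v)-a\mu\,vw(v)-w^{(r-1)}(s_1-)\Psi^L(v-s_1)\big]+o(h_n).
\]
By (\ref{Lr}), $L^{-r}a\mu\le2\nu h_n$. So the two terms in $vw(v)$ have a nonnegative sum at every $v$. The last term in brackets is nonnegative for $r=2$. For $r=1$ it contributes at least $-2kh_n\mu w(s_1)\ge-c_*h_n/2$ to the integral. Since $0\le u_J\le1$,
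\begin{equation}\label{avg}
\int wI_J\ \ge\ h_n\int u_J(x/L)\Psi_r(x)\,dx-c_*h_n/2-o(h_n).
\end{equation}
This holds trivially for irregular $J$.

Let $\bar u(x):=E\,u_J(x/L)$. The DGP with $s=0$ is fixed and conditionally homoskedastic. By (\ref{u}) and Assumption RB(ii), $\int\bar u\phi\ge1/3$ for large $n$, so $\int\bar u\Psi_r\ge c_*$. Take expectations in (\ref{avg}) and integrate (\ref{nrp}) against $w$ to obtain
\[
(\Sz(\varphi_{MS})-\alpha+\delta_n)\int w\ \ge\ c_*h_n/2-o(h_n).
\]
The bound holds with $c=c_*/(3\int w)$. Take the smaller of the constants for $r=1$ and $r=2$. $\square$

\subsection{Proof of Theorem \ref{t:upper}}\label{a:upper}

We have $\|N(\widehat R)\|\ge\dist(\widehat R)/\|\widehat R\|$, and $\dist$ is 1-Lipschitz. So there is $C_1$ such that $\dist(R_F)>C_1\tau_n$ implies $\widehat K_n>2c_n$ on $\En$. For such DGPs,
\begin{equation}\label{far}
E\varphi_{MS}\le E\pR+C/n.
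\end{equation}
This suffices for all three parts, because Assumption TS and the Berry--Esseen theorem give $E\pR\le\alpha+Cn^{-1/3}$.

Now let $\dist(R_F)\le C_1\tau_n$, so that $N$ is smooth near $R_F$. Put $\hat\pi:=\Theta(\|N(\widehat R)\|/\tau_n)$ and $\pi_F:=\Theta(\|N(R_F)\|/\tau_n)$. Integrating out $\Lambda$,
\begin{equation}\label{mix}
E\varphi_{MS}=(1-\pi_F)E\varphi_0+\pi_FE\pR+E[(\hat\pi-\pi_F)(\pR-\varphi_0)].
\end{equation}
On $\En$, $|\hat\pi-\pi_F|\le C\|\Delta_n\|/\tau_n$. The last term is therefore $O(1/c_n)$, which proves (a). Part (b) follows because $E\pA\le\alpha+C_2\tau_n$ by Lemma \ref{l:cov}(a).

For (c), note that $\Theta'=\pi(\Theta(1-\Theta))^{1/2}$, and that $A\mapsto\Theta(\|A\|)$ has a bounded Lipschitz gradient. Hence, on $\En$,
\[
\hat\pi-\pi_F=\lambda_F'\Delta_n+O(\|\Delta_n\|^2/\tau_n^2),\qquad\|\lambda_F\|\le C(\pi_F(1-\pi_F))^{1/2}/\tau_n,
\]
with $\lambda_F$ nonrandom. The remainder and the complement of $\En$ contribute $O(1/c_n^2)$ to (\ref{mix}). Put $\sigma_0:=(1-\pi_F)\sigma(\pA)$ and $\sigma_1:=\pi_F\sigma(\pR)$. By Lemma \ref{l:cov}(a) and (b),
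\[
E\varphi_{MS}\le\alpha+C_2\tau_n-\sigma_0-\sigma_1+\frac{C}{c_n}\big(\sigma_0^{1/2}+\sigma_1^{1/2}\big)+\frac{C}{c_n^2}.
\]
Since $Cx^{1/2}/c_n-x\le C^2/(4c_n^2)$ for $x\ge0$, the right side is at most $\alpha+C(\tau_n+c_n^{-2})$. For $c_n=n^{1/6}$, we have $\tau_n=c_n^{-2}=n^{-1/3}$. $\square$

\subsection{Proof of Theorem \ref{t:gkm}}\label{a:gkm}

\emph{Lower bound in (a).} Use the $\eta$-design with normal errors and $\eta=\tau_n$. By (\ref{perp}), on $\En$,
\[
\widehat K_n/c_n=((1-1/p)(1-1/k))^{1/2}+o(1)<1.
\]
So the AKP test is selected on $\En$. By Lemma \ref{l:cell}, the NRP is $\alpha+\nu\tau_n+O(\tau_n^2+\rho_n)$, and $\rho_n=o(\tau_n)$.\smallskip

\emph{Upper bound in (a).} By the argument for (\ref{far}), we may assume $\dist(R_F)\le C_1\tau_n$. For $b\in\Re^p$, let $\hat g(b)$ and $\widehat\Sigma(b)$ be the sample mean and covariance of $\Zb_i(\overline Y_{0i},W_i')b=\Zb_i(U_i'b+\Zb_i'\Pi_*b)$. Put $\widetilde\Sigma(b):=(b'\widehat Gb)\widehat Q^{1/2}\widehat H\widehat Q^{1/2}$. By (\ref{Xhat}), $\hat\kappa_p=n\hat g(b)'\widetilde\Sigma(b)^{-1}\hat g(b)$ for some unit vector $b$.

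Work on $\En\cap\{\hat\kappa_p\le\cb\}$. The eigenvalues of $\widetilde\Sigma(b)$ are bounded away from zero and infinity, so $\hat g(b)=O(n^{-1/2})$. Since $\hat g(b)=\widehat Q\Pi_*b+n^{-1}\Zb'Ub$, it follows that $\Pi_*b=O(b_n)$. Hence
\[
\widehat\Sigma(b)=(b\otimes Q_F^{1/2})'R_F(b\otimes Q_F^{1/2})+O(b_n)=\widetilde\Sigma(b)+O(\tau_n).
\]
The function $n\hat g(\cdot)'\widehat\Sigma(\cdot)^{-1}\hat g(\cdot)$ is scale invariant and continuous at $b$, and multiples of vectors $(1,-\tilde\gamma')'$ are dense. So $\inf_{\tilde\gamma}HAR(\tilde\gamma)\le(1+C\tau_n)\hat\kappa_p$. If instead $\hat\kappa_p>\cb$, then $\pA=1$. By (\ref{arar}), on $\En$,
\[
\varphi_{MS}\le\pA+1\{\cb/(1+C\tau_n)\le\hat\kappa_p\le\cb\}.
\]
Lemma \ref{l:cov}(a) and (c) give $E\varphi_{MS}\le\alpha+C\tau_n$.\smallskip

\emph{Part (b).} Use a cell design with normal errors and variances
\[
A=gh'+(\ell-1)\epsilon^2e_1e_1',\qquad g=(\epsilon,1,\dots,1)'\in\Re^p,\quad h=(\epsilon,1,\dots,1)'\in\Re^k.
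\]
Let $\sigma$ be the largest singular value of $A$, with unit singular vectors $u$ and $v$. Then $A^*_{lj}=(Av)_l(A'u)_j/\sigma$. As $\epsilon\to0$,
\[
(Av)_l=g_l(h'v+O(\epsilon)),\qquad(A'u)_j=h_j(g'u+O(\epsilon)),\qquad\sigma=(g'u)(h'v)+O(\epsilon^2),
\]
and $\sigma\ge1$. Therefore $A^*_{lj}/(g_lh_j)\to1$ for all $l,j$. It follows that $\|N(R_F)\|\to1-1/\ell<\tau$, that $a_1\to\ell$, and that $a_j\to1$ for $j\ge2$.

Fix a small $\epsilon$ and let $n\to\infty$. The AKP test is selected with probability tending to one. By Lemma \ref{l:cell}(a), the NRP converges to $P(\sum_{j\le d}a_j\mathsf n_j^2>\cb)$. Letting $\epsilon\to0$ gives the claim. If $\tau\ge1$, then $\ell$ can be arbitrarily large. $\square$

\end{document}
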